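# Majority-Vote Binning in Gaussian Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Support Vector Machine (SVM) can be trained on a large sample by binning the $n$ observations and giving the solver only $m$ bin centers, each labelled by a majority vote. Shi and Yu found that this loses little accuracy in practice, but their theory covers only bin averages and the squared loss.

We determine what can be learned from the votes. Suppose that the conditional class probability has $k\ge2$ bounded derivatives on the $d$-dimensional torus, $d\ge 2$, and crosses $1/2$ with nonzero slope, and that the inputs have a positive Lipschitz density. For randomly displaced cubical bins, the minimax excess risk is, up to logarithms,

$$n^{-2k/(2k+d)}+(mn)^{-k/(2k+d-1)}+m^{-2k/(k+d-1)}+m^{-4/d}.$$

The first three terms are lower bounds for every way of forming bins from the inputs.

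For $k\ge 2d+6$, the hinge-loss SVM with the periodic Gaussian kernel attains this rate over an explicit range of $m$. With a suitable $m$, its rate exponent tends to $4/\max(5,d+2)$ as $k$ grows. The best published exponent that we know for a hinge-loss Gaussian SVM on the unbinned data is $2/(d+2)$. In three dimensions, for large $k$, an SVM trained on about $n^{3/5}$ votes thus has a risk bound near $n^{-4/5}$, in place of $n^{-2/5}$.

KEY WORDS: Binning, Gaussian kernel, Hinge loss, Majority vote, Minimax rate, Support Vector Machines.

## 1 Introduction

Kernel regularization turns labelled points $(z_j,v_j)$, $j=1,\dots,m$, with $v_j\in\{-1,1\}$, into a classifier by minimizing a penalized empirical loss. The Support Vector Machine takes the sign of the minimizer $\hat f$ of

$$\frac1m\sum_{j=1}^m(1-v_jf(z_j))_++\lambda\|f\|^2, \tag{1}$$

where $\|\cdot\|$ is the norm of a reproducing kernel Hilbert space. The cost of solving (1) grows quickly with the number of points, so large samples are often reduced first.

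Shi and Yu (2006) proposed to reduce them by binning. They analyzed periodic Gaussian kernel regression on bin averages, and concluded that smoother functions need fewer bins. For the SVM, whose solver accepted only hard labels, they labelled each bin by majority vote. In a three-dimensional cloud detection problem, 966 votes gave nearly the accuracy of 27,179 observations. They gave no theory for this procedure.

Related forms of label aggregation have been studied since. Xue and Kpotufe (2018) relabel a subsample by nearest neighbor votes, and recover the accuracy of the nearest neighbor rule at a lower cost. Cheng, Asi and Duchi (2022) consider parametric models in which each input is labelled $N$ times. They show that a majority vote then carries information of order $\sqrt N$ about the separating direction. Cheng and Duchi (2025) show that aggregation can restore the consistency of surrogate losses. These results do not give the rate of a kernel SVM on binned data.

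In this paper we find the minimax rate for classification from votes, and a range of $m$ in which the SVM attains it. Within that range the binned SVM has a faster rate than any we know to have been published for the unbinned one.

The reason is as follows. The hinge risk is minimized by a sign function (Lin 2002). The usual analysis approximates this discontinuous target, and gains nothing from the higher derivatives of the class probability. Voting confines the label noise to a thin band around the decision boundary. Across that band, a suitable multiple of the smooth regression function is almost a stationary point of the hinge risk, and we compare the SVM with this function instead.

Section 2 gives the model and reviews known rates. Section 3 describes the votes and their hinge loss. Section 4 contains the main theorems, and Section 5 compares binning with subsampling. Section 6 summarizes the results and their limits. The longer supporting proofs are in the appendix.

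## 2 Gaussian Kernel Support Vector Machines

### 2.1 Binary Classification

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Here $Y\in\{-1,1\}$, and $X$ has density $p$ on the torus $[0,1)^d$, $d\ge2$. Put $g(x)=E(Y\mid X=x)$. The excess classification risk of $f$ is

$$\mathcal E(f)=\int |g|\,1\{\operatorname{sign}f\ne\operatorname{sign}g\}\,p\,dx .$$

For an integer $k\ge2$, let $\|g\|_{C^k}$ be the largest supremum norm of a partial derivative of order at most $k$. Fix $0<\kappa\le1/4$ and $Q\ge(2\pi)^k$. The class $\mathcal P_k$ consists of the distributions for which $p\ge1/2$, $p$ is $Q$-Lipschitz, and

$$\|g\|_{C^k}\le Q,\qquad |g|+|\nabla g|\ge\kappa . \tag{2}$$

Condition (2) makes the decision boundary a smooth hypersurface. It also gives the set $\{|g|\le t\}$ volume $O(t)$, which is the margin condition with exponent one.

Throughout, $T=\log n$, and $n^\epsilon\le m\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. All statements are for sufficiently large $n$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d,k,Q,\kappa,\epsilon$.

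The periodic Gaussian kernel of bandwidth $\omega\le1$ and its norm are

$$\sum_{l\in\mathbb Z^d}e^{-\omega^2|l|^2/2}\cos\big(2\pi l\cdot(x-x')\big),\qquad \|f\|^2=\sum_{l\in\mathbb Z^d}e^{\omega^2|l|^2/2}|f_l|^2,$$

where the $f_l$ are the Fourier coefficients of $f$.

**Lemma 1** *Every derivative $\partial^jf$ of order $j\ge0$ in unit directions satisfies*

$$\|\partial^jf\|_2\le\big(C\sqrt{j+1}/\omega\big)^j\|f\|,\qquad \|\partial^jf\|_\infty\le C\omega^{-d/2}\big(C\sqrt{j+1}/\omega\big)^j\|f\| .$$

*Proof:* We have $(2\pi|l|)^{2j}e^{-\omega^2|l|^2/4}\le(C(j+1)/\omega^2)^j$ and $\sum_le^{-\omega^2|l|^2/4}\lesssim\omega^{-d}$. Apply Parseval's identity for the first bound and the Cauchy–Schwarz inequality for the second. □

### 2.2 Known Rates

The following results serve only for comparison.

With all $n$ observations, local polynomial plug-in rules have excess risk $O(n^{-2k/(2k+d)})$ on $\mathcal P_k$ (Audibert and Tsybakov 2007). The histogram rule, which predicts the majority label of each cube, has rate $n^{-2/(d+2)}$ with $n^{d/(d+2)}$ cubes (Kohler and Krzyżak 2007). Nearest neighbor rules with optimal nonnegative weights have rate $n^{-4/(d+4)}$ under related smoothness conditions (Samworth 2012).

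Rates for the hinge-loss Gaussian SVM are given by Steinwart and Scovel (2007), Steinwart and Christmann (2008, Chapter 8), and Hamm and Steinwart (2021). In their terminology, $\mathcal P_k$ has noise exponent one and margin-noise exponent two. The resulting rate exponents are at most $2/(d+3)$. The localized SVM of Blaschzyk and Steinwart (2022) raises this to $2/(d+2)$. These bounds hold on classes wider than $\mathcal P_k$, and none improves with $k$.

## 3 The Structure of the Votes

### 3.1 The Binning Scheme

A *voting scheme* selects disjoint sets $I_1,\dots,I_m\subset\{1,\dots,n\}$, using only the inputs and independent randomization. It reports the votes

$$v_j=\operatorname{sign}\sum_{i\in I_j}Y_i,$$

with $\operatorname{sign}0=1$. Regular grids, marginal quantile bins and k-means clusters all define voting schemes.

Our upper bounds use *displaced bins*. Let $1/h$ be an even integer, let $m=h^{-d}$, and let $N\le n/(2^{d+3}m)$ be odd.

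1. Divide the torus into $m$ cubes of side $h$, and draw independent centers $z_j$, one uniformly from each cube. Bin $j$ is $z_j+[-h/2,h/2)^d$.
2. Split the sample into $2^d$ folds of size $\lfloor n/2^d\rfloor$, one for each parity class of the grid indices. Bins in the same class are disjoint.
3. Let $I_j$ consist of the first $N$ observations in the corresponding fold that fall in bin $j$. If there are fewer than $N$, let $I_j$ be empty.

The displacement matters. On a fixed grid with many voters per bin, a boundary parallel to the grid can move by order $h$ without changing a vote. This advantage of random designs is familiar in boundary estimation (Korostelev and Tsybakov 1993).

Put $w=N^{-1/2}$. For $|t|\le1/w$, define

$$F(t)=P\{\mathrm{Bin}(N,(1+wt)/2)>N/2\},$$

and extend $F$ by $0$ to the left and by $1$ to the right. Let $G(z)$ be the $p$-weighted average of $g$ over $z+[-h/2,h/2)^d$.

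**Proposition 1** *Outside an event of probability $n^{-3}$, the pairs $(z_j,v_j)$ coincide with independent pairs for which*

$$P(v_j=1\mid z_j)=F(G(z_j)/w).$$

*Moreover, $\|G-g\|_\infty\lesssim h^2$. For $N\ge9$ we have $F(-t)=1-F(t)$, $0\le F'(t)\lesssim e^{-t^2/4}$, $F'\gtrsim1$ on $[-2,2]$, and $1-F(t)\le e^{-t^2/2}$ for $t\ge0$.*

The proof is in the appendix. From now on we work with these independent pairs, which changes an expected risk by at most $n^{-3}$.

### 3.2 The Hinge Loss Across the Boundary

The votes are noisy only where $|G|$ is of order $w$. At a point where $G/w=t$, the expected hinge loss of a prediction $y$ is

$$L_t(y)=F(t)(1-y)_++(1-F(t))(1+y)_+ .$$

Consider the linear prediction $y=t/a$, which reaches the margins at $t=\pm a$. A subgradient of $L_t$ at $t/a$ is $-\psi(t)$, where

$$\psi(t)=F(t)1\{t<a\}-(1-F(t))1\{t>-a\}.$$

By convexity, the remainder

$$B_t(y)=L_t(t/a+y)-L_t(t/a)+\psi(t)y$$

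is nonnegative.

**Lemma 2** *Let $N\ge9$. There is $a\in[c,2]$ for which $|\psi(t)|\lesssim e^{-t^2/2}$ and*

$$\int_{-T}^Tt^j\psi(t)\,dt=0,\qquad j=0,1,2. \tag{3}$$

*If $|u(\pm a)|\le1$ and $|u'|\le1/a$ on $[-2a,2a]$, then*

$$\int_{-T}^TB_t(u(t))\,dt\ge\frac a{16}\{u(a)^2+u(-a)^2\}. \tag{4}$$

*Proof:* The function $\psi$ is odd, which gives (3) for $j=0,2$. For $j=1$, choose $a$ so that

$$\int_0^atF(t)\,dt=\int_0^Tt(1-F(t))\,dt .$$

By Proposition 1, the right side lies in $[c,1]$ and the left side in $[a^2/4,a^2/2]$. This gives the bounds on $a$. The bound on $\psi$ follows from the tails of $F$.

Write $b=u(a)$. If $b>0$ and $a-ab/4<t<a$, then $u(t)\ge3b/4$. The label $+1$ alone then gives

$$B_t(u(t))\ge F(t)\{t/a+u(t)-1\}\ge b/4 .$$

If $b<0$ and $a<t<a+a|b|/4$, then similarly

$$B_t(u(t))\ge F(t)\{1-t/a-u(t)\}\ge|b|/4 .$$

Either interval contributes at least $ab^2/16$. The argument at $-a$ is symmetric. □

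Inequality (4) says that the curvature of the hinge risk comes from the two margins, as it does for the linear SVM (Koo et al 2008). Identity (3) says that the linear prediction is stationary under all quadratic perturbations.

## 4 Binning the Support Vector Machine

### 4.1 Minimax Rates from Votes

Define

$$\rho_0=n^{-2k/(2k+d)}+(mn)^{-k/(2k+d-1)}+m^{-2k/(k+d-1)},\qquad \rho=\rho_0+m^{-4/d}.$$

**Theorem 1** *For every voting scheme, and every classifier $\tilde f$ based on the inputs, the sets $I_j$ and the $m$ votes,*

$$\sup_{\mathcal P_k}E\,\mathcal E(\tilde f)\gtrsim\rho_0/\log^2n .$$

**Theorem 2** *For displaced bins,*

$$\rho/\log^2n\ \lesssim\ \inf_{N,\tilde f}\ \sup_{\mathcal P_k}E\,\mathcal E(\tilde f)\ \lesssim\ \rho\log^2n,$$

*where $\tilde f$ ranges over all classifiers based on the pairs $(z_j,v_j)$.*

Both proofs are in the appendix.

The four terms have distinct sources. The first is the rate for the full data. The second is the rate for estimating a function of $d-1$ variables from $\sqrt{mn}$ observations, and is the nonparametric counterpart of the $\sqrt N$ law of Cheng, Asi and Duchi. The third is the squared error in locating a boundary from $m$ noiseless labels. The fourth is the squared bias from averaging within a bin.

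By Theorem 1, keeping the full-data rate requires, up to logarithms,

$$m\gtrsim n^{(2k+d-2)/(2k+d)} .$$

By Theorem 2, this many votes suffice when $d\le4$. The required number of bins therefore *increases* with the smoothness.

### 4.2 Asymptotic Rates of the Binned SVM

The classifier in the proof of Theorem 2 searches over a whole function class. We now turn to the SVM. Put

$$\rho_S=(mn)^{-k/(2k+d-1)}+m^{-4/d}+m^{-2k/(k+2d)}+(m/n)^{2k/(k+3)},$$

and choose

$$\delta=T^{d+7}\rho_S^{1/2},\qquad\omega=\delta^{1/k},\qquad\lambda=\delta^2w . \tag{5}$$

Here $w=N^{-1/2}$, and $N$ is the largest odd integer not exceeding

$$\min\Big\{\frac n{2^{d+3}m},\ \Big(\frac{\omega^{d+1}}{\delta T}\Big)^2\Big\}.$$

**Theorem 3** *Let $k\ge2d+6$, and let $\hat f$ minimize (1) on the displaced bins with the parameters (5). For every distribution in $\mathcal P_k$, with probability at least $1-n^{-2}$,*

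$$\mathcal E(\hat f)\lesssim(\log n)^{2d+14}\rho_S ,$$

*and at most $CmN^{-1/2}\log n$ training points have positive hinge loss. The risk bound also holds in expectation.*

**Corollary 1** *Let $k\ge2d+6$, and put*

$$D=\max\{5k+2d+1,\ (d+2)k+6\},\qquad m_*=n^{1-2(k+3)/D}.$$

*(a) Up to logarithms, the SVM attains the minimax rate $\rho$ of Theorem 2 for all $m\le m_*$ if $d\ge3$, and for $n^{(k+4)/(3k-2)}\le m\le m_*$ if $d=2$.*

*(b) For $m\asymp m_*$,*

$$\sup_{\mathcal P_k}E\,\mathcal E(\hat f)\lesssim(\log n)^{2d+14}\,n^{-4k/D}.$$

*Proof:* At $m=m_*$, the last term of $\rho_S$ and the larger of its first two terms both equal $n^{-4k/D}$. The last term increases with $m$ and the first two decrease, so the last can be dropped for $m\le m_*$. For $d\ge3$, the third term is at most the second, because $k\ge4d/(d-2)$. For $d=2$, it is at most the first when $m\ge n^{(k+4)/(3k-2)}$, and $m_*$ satisfies this inequality. □

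The exponent $4k/D$ exceeds $2/(d+2)$ for every admissible $k$, and tends to $4/\max(5,d+2)$. For $d\ge3$ and large $k$, the SVM uses about as many bins as the histogram rule and nearly squares its risk bound.

We now prepare the proof of Theorem 3. By construction,

$$w\asymp\max\{\sqrt{m/n},\ \delta T\omega^{-d-1}\},$$

and $\omega\le n^{-c}$. Write $\eta=\delta^2/w$. Substituting the two possible orders of $w$, and using $k\ge 2d+6$, gives

$$h^2\le\delta=\omega^k,\qquad \delta T\omega^{-d-1}\le w,\qquad w^2\le\delta\omega^3,\qquad \frac{T^{d+6}}{m\,\omega^{d-1}}\lesssim\eta . \tag{6}$$

In particular, $h\le\omega^{d+3}$ and $w\le\omega^{d+4}$.

*The comparison function.* A smooth cutoff of the Fourier series of $g$ gives a trigonometric polynomial $q$, with frequencies $|l|_\infty\le1/\omega$, such that $\|q-g\|_{C^j}\lesssim\omega^{k-j}$ for $0\le j\le k$. Hence

$$\|q\|\lesssim1,\qquad\|G-q\|_\infty\lesssim\delta,\qquad |q|+|\nabla q|\ge\kappa/2 .$$

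With $a$ from Lemma 2, put $f^*=q/(aw)$. Then $\|f^*\|\lesssim1/w$ and $\lambda\|f^*\|^2\lesssim\eta$.

*Coordinates near the boundary.* Let $\Gamma=\{q=0\}$. If $\Gamma$ is empty, integrals over it are zero. Let $x(s,\tau)$ be the flow of $\nabla q/|\nabla q|^2$ started at $s\in\Gamma$, so that $q(x(s,\tau))=\tau$. This flow parametrizes $\{|q|\le\kappa/4\}$. The volume element is $J(s,\tau)\,ds\,d\tau$, where $J\asymp1$ has three bounded derivatives in $\tau$. The level sets in this region have bounded area, and are locally graphs of bounded $C^k$ norm over balls of a fixed radius.

*Perturbations.* For a function $\Delta$, write

$$u_s(t)=\Delta(x(s,wt)),\qquad e(\Delta)^2=\int_\Gamma\{u_s(a)^2+u_s(-a)^2\}\,ds,$$

and define the convex set

$$\mathcal D_K=\{\Delta:\ w\,e(\Delta)^2+\lambda\|\Delta\|^2\le K^2\eta\}.$$

Its members satisfy $e(\Delta)\le K\delta/w$ and $\|\Delta\|\le K/w$. Call $\{|q|\le Tw\}$ the *band*, and let

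$$Z(\Delta)=\frac1m\sum_{z_j\in\text{band}}\Big[\big(1-v_j(f^*+\Delta)(z_j)\big)_+-\big(1-v_jf^*(z_j)\big)_+\Big].$$

**Lemma 3** *Fix $K\ge1$. The following hold for $n\ge n_0(K)$, with constants independent of $K$.*

*(i) If $\Delta\in\mathcal D_K$, $s\in\Gamma$ and $|wt|\le\omega^{d+2}$, then $|u_s(\pm a)|+|u_s'(t)|\lesssim K\omega$.*

*(ii) If $\Delta\in\mathcal D_K$ and $|t|\le T$, then $\big(\int_\Gamma u_s(t)^2ds\big)^{1/2}\lesssim K(1+t^2)\delta/w$.*

*(iii) With probability at least $1-n^{-3}$, every $\Delta\in\mathcal D_K$ satisfies $Z(\Delta)\ge c\,w\,e(\Delta)^2-CK\eta$.*

The lemma is proved in the appendix.

*Proof of Theorem 3:* By Proposition 1, all centers outside the band have $v_j=\operatorname{sign}q(z_j)$, except with probability at most $me^{-(T-1)^2/2}$. Since $mw\gtrsim T$ by (6), Bernstein's inequality shows that the band contains $O(mwT)$ centers, except with probability $n^{-3}$. We work on these events and that of Lemma 3(iii).

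**Step 1: the solution lies in $f^*+\mathcal D_K$.** Outside the band, $f^*$ has zero hinge loss. So for $\Delta$ on the boundary of $\mathcal D_K$, the objective (1) at $f^*+\Delta$ exceeds its value at $f^*$ by at least

$$Z(\Delta)+\lambda\|\Delta\|^2-2\lambda\|f^*\|\|\Delta\|\ \ge\ cK^2\eta-CK\eta .$$

Fix $K$ so that this is positive. By convexity, $\hat f-f^*\in\mathcal D_K$. In particular, $\|\hat f\|\lesssim1/w$. In the remaining steps, $u_s$ refers to $\Delta=\hat f-f^*$.

**Step 2: errors near the boundary.** Consider the region $|q|\le\omega^{d+2}$. Along the flow line through $s$, the function $\hat f$ equals $t/a+u_s(t)$. Lemma 3(i) gives $|u_s'|\le1/(2a)$. Hence $\hat f$ and $q$ can differ in sign only where $|t|\le2a|u_s(0)|$.

Since $|g|\le|q|+C\delta$, the integral of $|g|$ over these points is at most

$$C\int_\Gamma\{w^2u_s(0)^2+\delta w|u_s(0)|\}\,ds\lesssim\delta^2,$$

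by Lemma 3(ii).

**Step 3: margin violations outside the band.** The optimality conditions for (1) provide $\alpha_j\in[0,1]$ such that

$$\frac1m\sum_j\alpha_jv_j\phi(z_j)=2\lambda\langle\hat f,\phi\rangle$$

for every $\phi$ in the Hilbert space. Here $\alpha_j=1$ if $v_j\hat f(z_j)<1$, and $\alpha_j=0$ if $v_j\hat f(z_j)>1$.

Take $\phi=f^*-\hat f$. The right side is at most $\lambda\|f^*\|^2\lesssim\eta$. On the left, the subgradient inequality shows that the centers in the band contribute at least $Z(\hat f-f^*)\ge-C\eta$.

Outside the band, $v_jf^*(z_j)=|q(z_j)|/(aw)\ge2$, so every term is nonnegative. Let $V$ be the set of indices outside the band with $v_j\hat f(z_j)<1$. Each $j\in V$ contributes at least $|q(z_j)|/(2awm)$. Therefore

$$\frac1m\sum_{j\in V}|q(z_j)|\lesssim w\eta=\delta^2 . \tag{7}$$

It follows that $|V|\lesssim m\delta^2/w\le mw$. Adding the centers in the band proves the bound on the number of points with positive loss.

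**Step 4: errors away from the boundary.** Suppose that $|q(x)|>\omega^{d+2}$ and $q(x)\hat f(x)\le0$. Consider the $2^d$ grid cubes diagonally adjacent to the cube containing $x$. They supply one center in each orthant about $x$, so $x$ is a convex combination of these centers.

The centers are within $Ch$ of $x$, and $h\le\omega^{d+3}$. At each of them, $q$ has the sign of $q(x)$ and at least half its size. In particular, they lie outside the band.

The same convex combination of the values $\hat f(z_j)$ differs from $\hat f(x)$ by at most

$$Ch^2\|\hat f\|_{C^2}\lesssim\delta\omega^{-2-d/2}/w\le1/T,$$

by Lemma 1 and (6). Hence one of these centers has its index in $V$.

Every such $x$ is thus within $Ch$ of a center $z_j$ with $j\in V$ and $|g(x)|\lesssim|q(z_j)|$. Since $h^d=1/m$, (7) bounds the integral of $|g|$ over all these points by $C\delta^2$.

Finally, $q$ and $g$ differ in sign only where $|g|\lesssim\delta$, which contributes $O(\delta^2)$. Since $p$ is bounded, $\mathcal E(\hat f)\lesssim\delta^2$. The bound in expectation follows from $\mathcal E\le1$ and $\delta^2\ge1/n$. □

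The proof uses the Lipschitz condition on $p$ only to bound $p$ and to obtain $\|G-g\|_\infty\lesssim\delta$. If we assume only $1/2\le p\le Q$, then $\|G-g\|_\infty\lesssim h$, and Theorem 3 holds with $m^{-2/d}$ in place of $m^{-4/d}$. Taking $m\asymp n^{d/(d+1)}$ then gives an exponent that tends to $2/(d+1)$ as $k$ grows. This limit still exceeds $2/(d+2)$.

## 5 Comparison with Subsampling

The usual alternative to binning is to keep $m$ observations chosen at random. No classifier based on such a subsample beats $m^{-2k/(2k+d)}$ by more than a logarithmic factor. This follows from the full-data case in the proof of Theorem 1.

For $d\le3$, $k\ge2d+6$ and $m\le m_*$, the rate $\rho_S$ is polynomially smaller than $1/m$. In these cases, the SVM on $m$ votes has a better worst-case rate than *every* classifier on $m$ sampled observations.

Voting also changes how many points incur a loss. On noisy raw labels, a fixed fraction of the observations become support vectors (Steinwart 2003). On votes, the fraction with positive hinge loss is $O(N^{-1/2}\log n)$. This count excludes support vectors that lie exactly on the margin.

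Both comparisons agree in direction with the experiment of Shi and Yu. They report 86.08% accuracy and 210 support vectors for 966 votes, against 85.09% and 350 for 966 sampled points. Their bins were formed from marginal quantiles, so Theorem 3 does not apply to that experiment literally.

## 6 Summaries

We have determined, up to logarithms, the minimax rate for classification from majority votes on displaced bins, for every integer smoothness $k\ge2$. Three of its four terms are unavoidable for any bins formed from the inputs. For smooth class probabilities and up to $m_*$ bins, the Gaussian kernel SVM attains this rate when $d\ge3$, and does so on a smaller range when $d=2$.

The SVM theorem requires $k\ge2d+6$, randomly displaced bins, and parameters chosen with knowledge of $k$. We have not shown that its term in $m/n$ is necessary. Our comparison with the unbinned SVM is with published upper bounds, and we prove no lower bound specific to that method.

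## Appendix

**Proof of Proposition 1:**

Extend each fold to an infinite i.i.d. sequence, and condition on the centers. The observations falling in disjoint bins form independent i.i.d. sequences, and different folds are independent. The first $N$ labels in bin $j$ have mean $G(z_j)$. This gives independent pairs with the stated law.

In the original fold, the count in a bin is binomial with mean at least $n/(2^{d+2}m)\ge2N$. By Chernoff's bound, the probability that any count is below $N$ is at most $m\exp(-cn^\epsilon)$.

To bound $G(z)-g(z)$, expand $g$ about $z$. The linear term integrates to zero against the constant $p(z)$, and $|p(x)-p(z)|\lesssim h$ in the bin. The linear term and the remainder therefore both contribute $O(h^2)$.

Differentiating the binomial tail gives

$$F'(t)=\sqrt N\,2^{-N}\binom{N-1}{(N-1)/2}\,(1-t^2/N)_+^{(N-1)/2}.$$

The leading factor is of order one by Stirling's formula, which gives the bounds on $F'$. Symmetry holds because $N$ is odd. The tail bound is Hoeffding's inequality. □

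**Proof of Theorem 1:**

In this proof, $\delta^2$ denotes the largest term of $\rho_0$ divided by $T^2$. Put $r=(\delta/c_0)^{1/k}$ for a small constant $c_0$.

*The prior.* Take $p=1$ and $g_0(x)=\frac12\sin2\pi x_1$. Draw $\tau$ uniformly from $[-1/8,1/8]$, and let $\{x_1=x_\tau\}$ be the component of $\{g_0=\tau\}$ nearest to $x_1=0$.

On this hyperplane, center $M\asymp r^{1-d}$ bumps $\phi_i$ with disjoint supports. Each is a translate of $\phi(\cdot/r)$, where $\phi$ is smooth and compactly supported, takes values in $[0,1]$, and equals one near the origin. With independent uniform signs $\theta_i$, put

$$g=g_0-\tau+\delta\sum_{i=1}^M\theta_i\phi_i .$$

For small $c_0$, this function satisfies (2) and $|g|\le3/4$.

The set $\{\phi_i=1,\ |x_1-x_\tau|\le\delta/7\}$ has volume of order $\delta r^{d-1}$, and $\theta_ig\ge\delta/2$ on it. Let $\tilde\theta_i$ be the label that the classifier assigns to most of this set. Then

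$$\mathcal E(\tilde f)\gtrsim\frac{\delta^2}M\sum_i1\{\tilde\theta_i\ne\theta_i\}. \tag{8}$$

The inputs and the sets $I_j$ are independent of $(\tau,\theta)$. All mutual informations below are conditional on the inputs, the sets and $\tau$, and are averaged over them.

*Reduction.* It suffices to find a statistic $W$ with $I(\theta;W)=o(M)$ that, together with these conditioning variables, determines all the votes except with probability $n^{-3}$. Indeed, independence of the signs gives $\sum_iI(\theta_i;W)\le I(\theta;W)$. By Fano's inequality, any estimate based on $W$ then makes at least $M/4$ errors on average. So (8) gives an expected risk of at least $c\delta^2-n^{-3}$, as required.

*The full-data case.* Given $\theta$, the law of one label has Kullback–Leibler divergence $O(\delta^2)$ from the law with mean $g_0-\tau$. The divergence is zero outside the bumps. If the first term of $\rho_0$ is the largest, let $W$ consist of all the labels. Then

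$$I(\theta;W)\lesssim Mnr^d\delta^2=o(M).$$

*The other two cases.* Ignore empty bins. Let $w_j=|I_j|^{-1/2}$, and let $\mu_j$ be the average of $g_0(X_i)$ over $I_j$. Call bin $j$ *open* if

$$|\mu_j-\tau|\le\delta+4w_j\sqrt T .$$

By Hoeffding's inequality, every other bin votes $\operatorname{sign}(\mu_j-\tau)$, except with total probability at most $mn^{-8}$.

Let $W$ consist of the individual labels in the open bins with $w_j\ge\delta$, and the votes of the remaining open bins. Bounding the information in the labels by divergence, and that in the votes by entropy, gives

$$I(\theta;W)\lesssim E\sum_{j\text{ open}}\min\{1,\ \delta^2/w_j^2\}.$$

Over the choice of $\tau$, bin $j$ is open with probability $O((\delta+w_j)\sqrt T)$. Also, $\sum_j1/w_j\le\sqrt{mn}$ by the Cauchy–Schwarz inequality. Hence

$$I(\theta;W)\lesssim\sqrt T\,E\sum_j\min\{\delta,\ \delta^2/w_j\}\le\sqrt T\min\{m\delta,\ \delta^2\sqrt{mn}\}.$$

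Since $M\asymp\delta^{-(d-1)/k}$, this is $o(M)$ whenever the second or third term of $\rho_0$ is the largest. □

**Proof of Theorem 2:**

*Lower bound.* The proof of Theorem 1 is unchanged if we also condition on the centers. Only the term $m^{-4/d}=h^4$ remains.

Write $\xi=2\pi x_1$ and $s_j=\sin(\pi jh)/(\pi jh)$. Averaging over a bin multiplies frequency $j$ by $s_j$. For $\sigma=\pm1/2$, define $p_\sigma=1+\sigma\sin\xi$, and define $g_\sigma$ by

$$g_\sigma p_\sigma=\frac{\sin\xi}{2s_1}+\frac{\sigma s_1}4\Big(1-\frac{\cos2\xi}{s_2}\Big).$$

As $h\to0$, $g_\sigma\to\frac12\sin\xi$ in $C^k$. Both distributions therefore belong to $\mathcal P_k$.

The bin average of $p_\sigma$ is $1+\sigma s_1\sin\xi$. That of $g_\sigma p_\sigma$ is $\frac12\sin\xi\,(1+\sigma s_1\sin\xi)$. Thus $G=\frac12\sin\xi$ in both cases, and the independent pairs of Proposition 1 have the same law, whatever $N$ is.

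At $x_1=0$, the two functions $g_\sigma$ have opposite signs and size of order $h^2$. This persists on a strip of width $ch^2$. Every classifier therefore has excess risks summing to at least $ch^4$ under the two distributions.

*Upper bound.* In this part, put $\delta=T\rho^{1/2}$ and $r=\delta^{1/k}$. For a large constant $K$, let $N$ be the largest admissible odd integer with $w\ge K\delta$. Then $w\asymp\max\{\sqrt{m/n},K\delta\}$.

Let $\mathcal A$ be the family of sets $A=R\cap\{|P|\le1\}$, projected to the torus. Here $R\subset[-1,2]^d$ is a cube of side less than $1/2$ with corners in $n^{-2}\mathbb Z^d$. The polynomial $P$ has degree less than $k$ and coefficients in $n^{-2}\mathbb Z\cap[-n^2,n^2]$. This family has at most $n^C$ members.

Say that a function $\tilde g$ *passes* if, for every $A\in\mathcal A$,

$$\Big|\frac1m\sum_j1\{z_j\in A,\ v_j=1\}-\int_AF(\tilde g/w)\Big|\le C_0\Big(\sqrt{\frac{|A|T}m}+\frac Tm+\frac{|A|h^2}w\Big). \tag{9}$$

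Take $C_0$ large. By Proposition 1, Bernstein's inequality and a union bound, with probability $1-n^{-2}$ every function within $h^2$ of $g$ in supremum norm passes. Let $\tilde g$ be the first function that passes in a fixed countable subset of the class (2), dense in supremum norm. We classify by its sign.

We claim that $|g|\le K\delta$ on the zero set of $\tilde g$. Suppose instead that $\tilde g(x_0)=0$ and $|g(x_0)|>K\delta$. By (2), $\tilde g$ and $d-1$ of the original coordinates form a $C^k$ chart $y$ centered at $x_0$, with $y_1=\tilde g$ and uniform bounds. Put $w'=\min(w,r)$, and consider the box

$$|y_1|\le w',\qquad |y_i|\le r\quad(i\ge2).$$

On this box, $g-\tilde g$ is within $Cr^k=C\delta$ of a polynomial in $y$ of degree less than $k$. Apply Markov's inequality for polynomials at a point where this polynomial has maximal modulus. For large $K$, we obtain a sub-box, with sides a fixed fraction of the original ones, on which $g-\tilde g$ has constant sign and modulus at least $K\delta/4$.

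The sub-box contains a set $A\in\mathcal A$ with $|A|\gtrsim w'r^{d-1}$. To construct it, let $x'$ be the center of the sub-box and $R$ a cube of side $cr$ about $x'$. Let $P$ be the Taylor polynomial of $(\tilde g-\tilde g(x'))/(cw')$ at $x'$, and round $R$ and $P$. The Taylor error is $O(\delta/w')=O(1/K)$, so $A$ has the stated properties.

On $A$ we have $|\tilde g|\le w$. Hence $F(g/w)-F(\tilde g/w)$ has constant sign there, and modulus at least $cK\delta/w$. Both $g$ and $\tilde g$ satisfy (9), and $h^2\le\delta\le w$. For large $K$ it follows that

$$\delta^2\lesssim\frac{w^2T}{m\,w'r^{d-1}} .$$

Now fix $K$. There are three cases.

- If $w>r$, then $\delta^2r^d\lesssim T/n$.
- If $w\le r$ and $w\asymp\sqrt{m/n}$, then $\delta^2r^{d-1}\lesssim T/\sqrt{mn}$.
- If $w\asymp\delta$, then $\delta r^{d-1}\lesssim T/m$.

Each contradicts the definition of $\delta$, which proves the claim.

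Consequently, $\tilde g$ has constant sign on each component of $\{|g|>K\delta\}$. Following the gradient of $|g|$ and using (2), we find in each component a cube of fixed size on which $|g|\ge\kappa/4$. On this cube, $F(g/w)$ is within $o(1)$ of $0$ or $1$. Applying (9) to the cube forces $\tilde g$ to have the sign of $g$.

All errors therefore lie in $\{|g|\le K\delta\}$, and $\mathcal E(\tilde g)\lesssim\delta^2$. □

**Proof of Lemma 3:**

*Part (i).* On each of the level sets $\{q=\pm aw\}$, we use the Gagliardo–Nirenberg inequality (Nirenberg 1959) in dimension $d-1$:

$$\|\Delta\|_\infty\lesssim\|\Delta\|_{L^2}^{1-\vartheta}\,\|\Delta\|_{C^k}^{\vartheta},\qquad\vartheta=\frac{d-1}{2k+d-1}.$$

The $L^2$ norm on the level set is $O(K\delta/w)$. By Lemma 1, the $C^k$ norm is at most

$$CK\omega^{-k-d/2}/w=CK(\delta/w)\,\omega^{-2k-d/2}.$$

Since $\vartheta(2k+d/2)\le d-1$, (6) gives

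$$|u_s(\pm a)|\lesssim K(\delta/w)\,\omega^{1-d}\le K\omega^2 .$$

By the mean value theorem, $|u_s'|\lesssim K\omega^2$ at some point of $[-a,a]$. Lemma 1 also gives

$$|u_s''|\lesssim w^2\omega^{-2-d/2}\|\Delta\|\le Kw\,\omega^{-d-1}.$$

Integrating this bound over $|t|\le\omega^{d+2}/w$ proves (i). In particular, $|\Delta|\lesssim K\omega T$ on the band, so $|\Delta|\le1$ there for large $n$.

*Part (ii).* Integration along the flow gives the trace inequality

$$\int_{q=\tau}\phi^2\lesssim\|\phi\|_2^2+\|\phi\|_2\|\nabla\phi\|_2,\qquad|\tau|\le\kappa/4 .$$

With Lemma 1, it yields

$$\Big(\int_{q=\tau}|\partial^j\Delta|^2\Big)^{1/2}\lesssim K\omega^{-j-1/2}/w,\qquad j\le3. \tag{10}$$

By (6), the $L^2(\Gamma)$ norm of $s\mapsto u_s''(t)$ is therefore at most $CKw\omega^{-5/2}\le CK\delta/w$. Write $u_s$ as its linear interpolant at $\pm a$ plus an integral of $u_s''$. Minkowski's inequality and $e(\Delta)\le K\delta/w$ then give (ii).

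*Part (iii), the mean.* The average of the laws of the $z_j$ is uniform. So $EZ(\Delta)$ is the integral over the band of the change in expected hinge loss, with label probability $F(G/w)$.

Replace $F(G/w)$ by $F(q/w)$. At $q=wt$ these differ by at most $C(\delta/w)e^{-t^2/8}$. By (ii), the replacement changes the integral by $O(K\delta^2/w)=O(K\eta)$. Thus

$$EZ(\Delta)\ge w\int_\Gamma\int_{-T}^T\{B_t(u_s(t))-\psi(t)u_s(t)\}\,J(s,wt)\,dt\,ds-CK\eta .$$

By (i), (4) and $J\gtrsim1$, the term containing $B_t$ is at least $c\,w\,e(\Delta)^2$.

For the term containing $\psi$, expand $\tau\mapsto\Delta(x(s,\tau))J(s,\tau)$ to second order at zero, with integral remainder. The polynomial part integrates to zero by (3). By (10) and the decay of $\psi$, the remainder contributes at most

$$Cw\cdot w^3\cdot K\omega^{-7/2}/w\le CK\eta,$$

since $w^4\le\delta^2\omega^6$. We conclude that

$$EZ(\Delta)\ge c\,w\,e(\Delta)^2-CK\eta . \tag{11}$$

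*Part (iii), the fluctuation.* Since $Tw\le\omega$, the band is covered by $O(\omega^{1-d})$ cubes of side $\omega$. On each cube, Lemma 1 bounds the Taylor remainder of $\Delta$ of order $j=\lceil T\rceil$ by

$$CKw^{-1}\omega^{-d/2}(C/\sqrt j)^j\le n^{-3}.$$

In coordinates scaled to the cube, the Taylor polynomial has $O(T^d)$ coefficients, each bounded by $n^C$. Hence $\mathcal D_K$ contains an $n^{-2}$-net for the supremum norm on the band, whose size has logarithm at most

$$H=C\omega^{1-d}T^{d+1}.$$

For fixed $\Delta$, the summands of $mZ(\Delta)$ are independent and bounded by one. By (ii), their second moments add up to at most

$$m\int_{\text{band}}\Delta^2\lesssim mK^2T^5\eta .$$

Apply Bernstein's inequality on the net, and use the Lipschitz property of the hinge loss to pass to all of $\mathcal D_K$. With probability at least $1-n^{-3}$,

$$\sup_{\mathcal D_K}|Z-EZ|\lesssim K\sqrt{T^5\eta H/m}+H/m+n^{-2}\lesssim K\eta,$$

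by the last relation in (6). Together with (11), this proves (iii). □
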